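# Equalized Noise Replaces Drift Correction: Memoryless Gradient Play Below $T^{2/3}$ Nash Regret in Potential Games of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast agents can learn an equilibrium of a Fair Value Game (FVG), or of any finite exact potential game, if each stores only her policy and updates it from one noisy sample. For plain projected gradient play with a constant step, unilateral-oracle feedback and arbitrary initialization, we show that the worst-case Nash regret at fixed game size is $\tilde\Theta(T^{2/3})$. The obstruction is that agents experience *unequal* amounts of noise. We then introduce `TGP`, a form of gradient play in which the noise is equalized by moving probability in discrete tokens. Its long-run average Nash gap is of the order of the step size, where the standard analysis gives the square root. With unilateral-oracle feedback and agents updating in turn, `TGP` has Nash regret $O(\sqrt T\log T)$, which is optimal up to the logarithm. With pure bandit feedback and simultaneous updates, it has Nash regret $\tilde O(T^{4/7})$. The constants in these bounds depend only on the numbers $n$ of agents and $m$ of tasks, but are not claimed to be polynomial in them. With a different step size, the bandit rule attains $\mathrm{poly}(n,m)\,T^{2/3}$, which answers an open problem for FVGs.

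## 1 Introduction

Robots, workers and devices that divide tasks among themselves must learn what they contribute to teams that keep changing. A fair value game (Augustine et al., 2015) models this by paying each agent her marginal contribution to her coalition. It is a potential game (Monderer & Shapley, 1996), so agents who follow their own payoff gradients jointly climb one multilinear function.

These gradients are observed with noise. With step size $\eta$, the usual analysis of stochastic gradient ascent leaves a stationarity error of order $\sqrt\eta$ and gives Nash regret $T^{3/4}$. The usual remedy is variance reduction. Anonymous (2026) brought it to FVGs through a *sampled drift correction*, obtaining $T^{2/3}$ with public announcements and a value oracle. Their experiments raised a puzzle. Removing the correction changed nothing measurable on identity-dependent instances, and plain projected gradient play had lower regret than the corrected method. They asked what the correction buys, whether their oracle-feedback exponents can be improved, and whether $T^{2/3}$ is possible from bandit feedback with polynomial constants (their Open Problem 1).

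We show that memoryless gradient play can match and exceed the corrected rate, provided all agents fluctuate equally. In our algorithm, `TGP` (Token Gradient Play), a policy is a collection of $K$ tokens placed on tasks. An update moves at most one token at random, and the feedback biases the move only slightly. The *mean* of the move is a gradient step of size $\eta\asymp1/K$, while its *variance* is fixed by the algorithm to leading order.

Our main result is a pathwise ascent inequality for this process (Theorem 1). Its noise term is of order $\eta^3$ per round, in place of the customary $\eta^2$. We prove it by comparing the process with a reversible one. Combined with a bound on the number of near-critical levels of a multilinear function, it yields Theorems 2 and 3.

Equalization is needed for the improvement. At fixed game size, plain projected gradient play already attains $\tilde O(T^{2/3})$, the exponent certified for the drift-corrected method. However, no constant step gives it a smaller exponent, even with two agents whose noises are independent (Theorem 4). Table 1 summarizes the results.

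**Table 1: Nash regret of decentralized one-sample methods.** "Size" means a constant that depends only on $n$ and $m$ and is not claimed to be polynomial.

| Algorithm | Feedback | Updates | State beyond policy | Constant | Nash regret |
|---|---|---|---|---|---|
| Dong et al. (2024) | bandit | simultaneous | momentum | poly | $O(T^{4/5})$ |
| OSD-FW-A (Anonymous, 2026) | unilateral | simultaneous | momentum | poly | $O(T^{3/4})$ |
| OSD-FW-B (Anonymous, 2026) | auxiliary draws | simultaneous | corrected momentum | poly | $O(T^{2/3})$ |
| Projected gradient (Thm. 4) | unilateral | simultaneous | none | size | $\tilde\Theta(T^{2/3})$ |
| `TGP`-U (Thm. 2) | unilateral | in turn | round mod $n$ | size | $O(\sqrt T\log T)$ |
| `TGP`-P (Thm. 3a) | bandit | simultaneous | none | size | $\tilde O(T^{4/7})$ |
| `TGP`-P (Thm. 3b) | bandit | simultaneous | none | poly | $O(T^{2/3})$ |

## 2 Related work

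Decentralized gradient-type methods for potential and congestion games have Nash regret $T^{5/6}$ or $T^{4/5}$ from sampled payoffs (Cui et al., 2022; Ding et al., 2022; Dong et al., 2024). Etesami (2026) studies Markov extensions. Recent results on regularized leaders and regret matching mainly concern exact expected payoffs (Anagnostides et al., 2026; Lin et al., 2026).

Faster rates are known for other kinds of procedure. Song et al. (2022) find an $\varepsilon$-equilibrium from $\tilde O(\varepsilon^{-3})$ samples by freezing all agents but one for long phases. Centralized model-based methods attain $\sqrt T$ with a constant exponential in $n$ (Liu et al., 2021). Our contribution concerns dynamics that have no phases, tests, models or gradient averages. For general smooth objectives, the $\varepsilon^{-4}$ complexity of stochastic gradient descent cannot be improved (Drori & Shamir, 2020; Arjevani et al., 2023).

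Our bandit rule is a Moran process (Moran, 1958) driven by the reinforcement rule of Cross (1973), with an added neutral draw that equalizes the noise. Gibbs laws for learning in potential games go back to Blume (1993).

Several proof ideas are borrowed. Lemma 2 is a form of the Feynman–Kac estimate used for particle systems (Kipnis & Landim, 1999). Balasubramanian et al. (2022) and Liu et al. (2024) draw conclusions about unmixed chains from small dissipation. Lemma 3 follows the quantitative Sard arguments of Yomdin (1983) and Kurdyka (1998). The envelope in Theorem 4(a) is that of Davis & Drusvyatskiy (2019).

## 3 Problem formulation

There are $n$ agents. Agent $i$ chooses from a set $S_i$ of $m_i\le m$ tasks and has mean payoff $u_i(\mathbf s)\in[0,1]$ at the profile $\mathbf s$. The game has an exact potential $\Phi$: a unilateral deviation changes $\Phi$ by exactly the deviator's change in payoff. The range of $\Phi$ therefore has length at most $n$. We extend $u_i$ and $\Phi$ multilinearly to $\boldsymbol\Delta=\prod_i\Delta(S_i)$.

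In an FVG, $u_i(\mathbf s)=v_j(C)-v_j(C\setminus\{i\})$, where $j=s_i$ and $C$ is the coalition at task $j$. The total task value is a potential. If realized values lie in $[0,v_{\max}]$, we rescale observed contributions by $x\mapsto(x+v_{\max})/(2v_{\max})$. Our upper bounds then apply after multiplication by $2v_{\max}$. They do not use submodularity.

The symbols $c$ and $C$ denote positive absolute constants, which may change between occurrences. From here on, $O(\cdot)$ hides only absolute constants, and $\lesssim$ hides constants that depend only on $n$ and $m$.

### 3.1 Decentralized online learning model

In round $t$ the agents independently play $s_i\sim\pi_i^t$. Given the past and $\mathbf s$, their feedback has a joint law that depends only on $\mathbf s$. It may be correlated across agents.

**Feedback models.** Under *bandit* feedback, agent $i$ sees one number $\hat u_i\in[0,1]$ with mean $u_i(\mathbf s)$. Under *unilateral-oracle* feedback, she sees a vector $\hat g_i\in[0,1]^{S_i}$ whose $j$th entry has mean $u_i(j,\mathbf s_{-i})$.

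**Nash regret.** Define
$$g_{ij}(\pi)=u_i(j,\pi_{-i}),\qquad a_{ij}(\pi)=g_{ij}(\pi)-u_i(\pi),\qquad G_i(\pi)=\max_j a_{ij}(\pi).$$
The Nash regret is $\mathcal R^T=\sum_{t\le T}\max_iG_i(\pi^t)$, evaluated at the policies actually played. Our upper bounds hold for the larger sum $\sum_tG(\pi^t)$, where $G=\sum_iG_i$ is the Frank–Wolfe gap.

### 3.2 Gradient alignment and a modified potential

We also use $z_i=\sum_j\pi_{ij}|a_{ij}|$ and $z=\sum_iz_i$. Since $\sum_j\pi_{ij}a_{ij}=0$, we have $z\le2G$. Both $z$ and $G$ are at most $n$. The derivative of $\Phi$ along a direction $v$ tangent to $\boldsymbol\Delta$ is $\sum_{i,j}v_{ij}a_{ij}$. Payoffs lie in $[0,1]$, so
$$|a_{ij}(\pi)-a_{ij}(\pi')|\le\|\pi-\pi'\|_1,\qquad |z(\pi)-z(\pi')|\le(n+1)\|\pi-\pi'\|_1. \tag{1}$$

For $0<\delta\le1/(4n)$, let
$$\Psi(\pi)=\delta\Phi(\pi)+\sum_{i,j}\pi_{ij}\,\varphi(a_{ij}(\pi)),\qquad\varphi(a)=\log(1+\delta a)-\delta a.$$

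**Lemma 1.** *We have $|\Psi-\delta\Phi|\le\delta^2z$. If $\|\pi'-\pi\|_1\le\rho$, then*
$$\Big|\Psi(\pi')-\Psi(\pi)-\sum_{i,j}(\pi'_{ij}-\pi_{ij})\log(1+\delta a_{ij}(\pi))\Big|\le2\delta^2\rho\,z(\pi)+3\delta\rho^2.$$

### 3.3 TGP: Token Gradient Play

**Algorithm 1: `TGP`.** All agents use the same integer $K\ge4nm$ and the same bias $\delta$. Agent $i$ stores nonnegative integer counts $N_{ij}$ for $j\in S_i$, initialized arbitrarily. The constant $c_0\le1/4$ is fixed in Theorem 1.

*Variant U (unilateral-oracle).* Set $\delta=c_0/(nm^{3/2})$. Agent $i$ holds $K$ tokens, and $\pi_{ij}=N_{ij}/K$. In round $t$ everyone plays, and only agent $i\equiv t\pmod n$ updates:

1. Draw $(j,l)$ uniformly from $S_i\times S_i$.
2. If $N_{ij}\ge1$, move a token from $j$ to $l$ with probability $\frac12\big(1+\delta(\hat g_{il}-\langle\pi_i,\hat g_i\rangle)\big)$.

*Variant P (pure bandit).* Set $\delta=c_0/(n^4\sqrt m)$. Agent $i$ holds $K-2m_i$ tokens, and $\pi_{ij}=(N_{ij}+2)/K$. In every round, every agent does the following with private randomness:

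1. Play $s_i\sim\pi_i$ and observe $\hat u_i$.
2. With probability $\delta\hat u_i$ set $y_i=s_i$. Otherwise draw $y_i\sim\pi_i$ afresh.
3. Add a token to task $y_i$. Then delete one of the resulting $K_i:=K-2m_i+1$ tokens uniformly at random.

**Interpretation.** Away from the boundary, the mean step of Variant U is a Euclidean gradient step along the simplex, of size $\delta/(2m_iK)$. In Variant P the added token has law
$$q_i(l)=\pi_{il}(1+\delta a_{il}), \tag{2}$$
and hence
$$\mathbb E[\pi^{t+1}_{il}-\pi^t_{il}\mid\pi^t]=\frac{(K_i-1)\,\delta\pi_{il}a_{il}+2-2m_i\pi_{il}}{KK_i}. \tag{3}$$
This is a replicator step with a small exploration term. Variant P uses no agent index, round counter or message.

### 3.4 Convergence analysis

**Theorem 1 (ascent inequality).** *There are absolute constants $c_0,c,C>0$ such that the following holds in every game above. Let $T\ge2$, $p\in(0,1)$ and $\Lambda=nm\log(KT/p)$. With probability at least $1-p$, for all $1\le s\le t\le T$, Variant U satisfies*
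$$\frac{c\,\delta^2}{n^2m^3}\sum_{r=s}^tG(\pi^r)^2\le K\big(\Psi(\pi^t)-\Psi(\pi^s)\big)+C\Big(\frac{t-s}{K^2}+\Lambda\Big). \tag{4}$$
*In the same sense, Variant P satisfies*
$$c\sum_{r=s}^t\Big(\frac{\delta\,G(\pi^r)}{nK}+\frac{\delta^2z(\pi^r)^2}{n^2m}\Big)\le K\big(\Psi(\pi^t)-\Psi(\pi^s)\big)+C\Big(\frac{m^2(t-s)}{K^2}+\Lambda\Big). \tag{5}$$

**Interpretation.** In both variants the long-run average gap is $\lesssim1/K$. Informally, equal noise makes the process nearly reversible for the weight $e^{K\Psi}$. With the other policies fixed, this weight is roughly an exponential tilt of a *linear* function of $\pi_i$, under which agent $i$ loses only about $1/K$. The proof in Appendix A does not require the process to mix.

**Theorem 2 (unilateral-oracle feedback).** *With $K=4nm+\lceil\sqrt T/\log T\rceil$, Variant U satisfies $\mathcal R^T\lesssim\sqrt T\log T$ with probability at least $1-1/T$.*

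The exponent is optimal. By the standard two-point testing argument, a single agent with two tasks already has worst-case expected regret $\Omega(\sqrt T)$.

**Theorem 3 (pure bandit feedback).** *Variant P satisfies each of the following with probability at least $1-1/T$.*

*(a) With $K=4nm+\lceil T^{3/7}\rceil$, we have $\mathcal R^T\lesssim T^{4/7}\log^3T$.*

*(b) With $K=\lceil4nmT^{1/3}\rceil$, we have*
$$\mathcal R^T=O\big(n^4m^2\,T^{2/3}+n^7m^{5/2}\,T^{1/3}\log(nmT)\big).$$

Since $\mathcal R^T\le T$, these bounds also hold in expectation. Part (b) answers Open Problem 1 of Anonymous (2026).

## 4 Analysis of the uncorrected baseline

*Projected gradient play* uses unilateral-oracle feedback. All agents simultaneously set $\pi_i^{t+1}=\mathrm{Proj}_{\Delta(S_i)}(\pi_i^t+\eta\hat g_i^t)$.

**Theorem 4.** *(a) With $\eta=T^{-2/3}$ and any initial policies, projected gradient play satisfies $\mathcal R^T\lesssim T^{2/3}\log^2T$ with probability at least $1-1/T$.*

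*(b) For every sufficiently large $T$ and every constant step $\eta>0$, there is an FVG with two agents, three tasks and monotone submodular values in $[0,1]$ on which projected gradient play, started from a fixed pure profile, has $\mathbb E\mathcal R^T\ge cT^{2/3}/\log T$.*

**Interpretation.** In the main case of (b), play is trapped near a shallow strict equilibrium. One agent has noisy feedback, and her policy fluctuates by about $\sqrt\eta$. Her excursions repeatedly give the other agent a profitable deviation of that size. The second agent has almost no noise and never moves far enough to leave the trap.

## 5 Conclusion

At fixed game size, uncorrected gradient play already attains the exponent $2/3$ proved for the drift correction. Equalizing the agents' noise lowers the exponent to $1/2$ with unilateral-oracle feedback and updates in turn. It lowers it to at most $4/7$ with bandit feedback and simultaneous updates.

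The exponents below $2/3$ come with constants that we have not bounded polynomially. The agents must agree on $K$ and $\delta$, and our guarantees concern cumulative regret rather than the final iterate. We do not know whether Variant P attains $\tilde O(\sqrt T)$, or whether Variant U retains its rate under simultaneous updates.

## A Proofs

### A.1 Proof of Lemma 1

On $[-1,1]$ we have $|\varphi(a)|\le\delta^2a^2$ and $|\varphi'(a)|\le2\delta^2|a|$. The first bound gives the first claim.

Along the segment from $\pi$ to $\pi'$, the derivative of $\Psi$ is
$$\sum_{i,j}(\pi'_{ij}-\pi_{ij})\log(1+\delta a_{ij})+\sum_{i,j}\tilde\pi_{ij}\,\varphi'(a_{ij})\,\dot a_{ij},$$
where $a$ is evaluated at the current point $\tilde\pi$. By (1), each logarithm is within $2\delta\rho$ of its initial value. The second sum is at most $2\delta^2\rho\,(z(\pi)+(n+1)\rho)$ in absolute value. Integrate and use $2\delta(n+1)\le1$. □

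### A.2 From quadratic forms to paths

**Lemma 2.** *Let $X_1,\dots,X_H$ be a Markov chain on sets of size at most $S$, with kernels $P_r$. Let $\nu_r$ be positive weights on these sets. Suppose that for all $r<H$ and all real functions $f,h$,*
$$2\sum_{x,x'}\nu_r(x)P_r(x,x')f(x)h(x')\le\sum\nu_r(1-\alpha_r)f^2+\sum\nu_{r+1}(1-\alpha'_r)h^2. \tag{6}$$
*Then with probability at least $1-p$, for all $s\le t\le H$,*
$$\sum_{r=s}^{t-1}\big(\alpha_r(X_r)+\alpha'_r(X_{r+1})\big)\le\log\frac{\nu_t(X_t)}{\nu_s(X_s)}+\log S+2\log\frac{H^2}p.$$

*Proof.* Since $1-\alpha\le e^{-\alpha}$, inequality (6) shows that the matrix
$$A_r(x,x')=e^{\alpha_r(x)/2}\,\nu_r(x)^{1/2}\,P_r(x,x')\,\nu_{r+1}(x')^{-1/2}\,e^{\alpha'_r(x')/2}$$
has Euclidean operator norm at most one. Let $Y$ be the sum in the claim minus $\log(\nu_t(X_t)/\nu_s(X_s))$. Then
$$\mathbb E[e^{Y/2}\mid X_s=x]=(A_s\cdots A_{t-1}\mathbf 1)(x)\le\sqrt S.$$
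Apply Markov's inequality and a union bound over $(s,t)$. □

We use two elementary facts to verify (6). Let $\omega$ be a measure on pairs $(x,x')$ with marginals $\nu$ and $\nu'$, and put $\mathcal E=\sum\omega\,(f(x)-h(x'))^2$. Then
$$2\sum\omega fh=\sum\nu f^2+\sum\nu'h^2-\mathcal E. \tag{7}$$
For any positive function $\theta(x,x')$, the inequality $2fh\le\theta f^2+h^2/\theta$ gives
$$\mathcal E\ge\sum\nu f^2\,\mathbb E_\omega[1-\theta\mid x]-\sum\nu'h^2\,\mathbb E_\omega[\theta^{-1}-1\mid x']. \tag{8}$$

In the next two subsections, no constant $c$ or $C$ depends on $c_0$.

### A.3 Proof of Theorem 1, Variant U

Let $\nu(N)=e^{K\Psi(N/K)}$ and $\varepsilon(N)=\delta^2z+1/K\le1$. Fix a round in which agent $i$ updates, and let $P$ be its kernel. Each feasible move $j\to l$ with $j\ne l$ has probability $(1+\delta a_{il})/(2m_i^2)$. The holding probability is at least $1/4$.

**Step 1 (a reversible comparison).** For such a move $N\to N'$, Lemma 1 with $\rho=2/K$ and (1) give
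$$\frac{\nu(N')P(N',N)}{\nu(N)P(N,N')}=\frac{\nu(N')}{\nu(N)}\cdot\frac{1+\delta a_{ij}(N')}{1+\delta a_{il}(N)}=e^{O(\varepsilon(N))}.$$
For $N'\ne N$ set
$$Q(N,N')=\min\{P(N,N'),\ \nu(N')P(N',N)/\nu(N)\},$$
and put the remaining mass on the diagonal. Then $\omega=\nu Q$ is symmetric.

Moreover $P=Q(1+\xi)$, where $|\xi|\le C\varepsilon(N)$ and $\mathbb E_\omega[\xi\mid N]=0$. On the diagonal, the bound on $\xi$ uses the holding probability. Hence
$$2\sum\omega fh\xi=2\sum\omega f(h-f)\xi\le\tfrac12\mathcal E+C\sum\nu\varepsilon^2f^2.$$
Together with (7), this gives
$$2\sum\nu Pfh\le\sum\nu(1+C\varepsilon^2)f^2+\sum\nu h^2-\tfrac12\mathcal E. \tag{9}$$

**Step 2 ($\mathcal E$ controls the gap).** Let $j^*$ be the first maximizer of $g_i$, and let $\lambda_j=\delta(g_{ij^*}-g_{ij})$. *Neither depends on $N_i$.* This is the key use of multilinearity. Put $w_j=\lambda_j\pi_{ij}$, so that $\sum_jw_j=\delta G_i$.

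Define an antisymmetric function $b$ on pairs of states, with $\kappa=1/16$. For $j\ne j^*$, it equals $\kappa\lambda_j\pi_{ij}^2$ on the move $j\to j^*$ out of $N$. It therefore equals $-\kappa\lambda_j(\pi_{ij}+1/K)^2$ on the move $j^*\to j$ out of $N$. It vanishes on all other pairs.

If $\pi_{ij}>0$, the first move has $Q$-probability at least $(1+\delta a_{ij}+\lambda_j-C\varepsilon)/(2m_i^2)$. The second has $Q$-probability at most $(1+\delta a_{ij})/(2m_i^2)$. Thus
$$\mathbb E_\omega[b\mid N]\ge\frac\kappa{2m_i^2}\sum_j\Big(w_j^2-C\varepsilon w_j-\frac{4w_j}K-\frac2{K^2}\Big)\ge\frac{3\kappa}{8m_i^2}\sum_jw_j^2-C\varepsilon^2.$$
On either move, when it is feasible, $|b|\le\kappa(w_j+1/K)$. So
$$\mathbb E_\omega[b^2\mid N]\le\frac{4\kappa^2}{m_i^2}\sum_jw_j^2+C\varepsilon^2.$$
Using $1-e^{-b}\ge b-b^2$ for $|b|\le1$, and then Cauchy–Schwarz,
$$\mathbb E_\omega[1-e^{-b}\mid N]\ge c\delta^2G_i^2/m^3-C\varepsilon^2.$$

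Apply (8) with $\theta=e^{-b}$. By symmetry of $\omega$ and antisymmetry of $b$, the last display bounds the coefficients of both $f^2$ and $h^2$ from below. With (9), we obtain (6) for
$$\alpha=c\delta^2G_i^2/m^3-C\varepsilon^2,\qquad\alpha'=-C\varepsilon^2.$$

**Step 3 (summation).** There are at most $(K+1)^{nm}$ states, and $\varepsilon^2\le8\delta^4G^2+2/K^2$. Write $i(r)$ for the agent who updates in round $r$. Lemma 2 gives
$$\frac{c\delta^2}{m^3}\sum_{r=s}^{t-1}G_{i(r)}(\pi^r)^2\le K\big(\Psi(\pi^t)-\Psi(\pi^s)\big)+C\delta^4\sum_{r=s}^tG(\pi^r)^2+C\Big(\frac{t-s}{K^2}+\Lambda\Big).$$
One round moves $\pi$ by at most $2/K$ in $\ell_1$, so
$$G(\pi^r)\le\sum_{r'=r}^{r+n-1}G_{i(r')}(\pi^{r'})+\frac{2n^2}K.$$
Square this, sum over $r\le t-n$, and bound the remaining terms by $n^2$ each:
$$\sum_{r=s}^tG(\pi^r)^2\le2n^2\sum_{r=s}^{t-1}G_{i(r)}(\pi^r)^2+\frac{8n^4(t-s)}{K^2}+n^3.$$
Combine the two estimates. Since $\delta^2=c_0^2/(n^2m^3)$, the $\delta^4$ term is absorbed into the left side when $c_0$ is small. This proves (4). □

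### A.4 Proof of Theorem 1, Variant P

We split a round into an addition $N\to M=N+y$ and a deletion. Here $y=(y_1,\dots,y_n)$ also denotes its array of indicator vectors. We say that $N$ is *below* $M$ if $M=N+y$ for some $y$.

The deletion removes $y$ with probability $x_M(y)=\prod_ix_{M,i}(y_i)$, where $x_{M,i}=M_i/K_i$. The addition has a law $U_N(y)$ with marginals (2). It need not be a product law, because all agents learn from the same play. Let $q_N=\prod_iq_i$, and define
$$\nu_0(N)=\prod_{i,j}(N_{ij}+1),\qquad\nu(N)=\nu_0(N)e^{K\Psi(\pi(N))},\qquad\omega(N,N+y)=\nu(N)q_N(y).$$
Let $\nu'$ be the marginal of $\omega$ on $M$. Throughout, $f$ is a function of $N$ and $h$ is a function of $M$.

Put $\zeta(N)=\delta z+nm/K\le1$. Let $\zeta(M)$ be the maximum of $\zeta(N)$ over the states below $M$. The policies of these states are within $2n/K$ of each other in $\ell_1$. By (1), $\zeta(M)\le2\zeta(N)$ for each of them.

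We will also use $\bar\pi_i=(M_i+2\cdot\mathbf 1)/(K+1)$. If $M=N+y$, then
$$\pi_i(N)=\bar\pi_i+(\bar\pi_i-e_{y_i})/K,\qquad\|x_{M,i}-\bar\pi_i\|_1\le4m/K,\qquad x_{M,i}\le2\bar\pi_i. \tag{10}$$

**Step 1 (deletion).** We have the identity
$$\nu_0(N)\prod_i(N_{iy_i}+2)=\nu_0(M)\prod_iM_{iy_i}.$$
For fixed $M$, the conditional law $\omega(y\mid M)$ is therefore proportional to
$$x_M(y)\exp\Big(K\Psi(\pi(M-y))+\sum_i\log\big(1+\delta a_{iy_i}(M-y)\big)\Big).$$
Compare the exponent at $y$ and $y'$, using Lemma 1 with $\rho=2n/K$. The policy changes by $(y-y')/K$, so the leading term of that lemma cancels the change in the sum, up to $O(\delta n^2/K)$ by (1). The exponent thus varies by $O(n\delta^2z+\delta n^2/K)$, and
$$\omega(y\mid M)=x_M(y)\,e^{O(n\delta\zeta(M))}. \tag{11}$$

Write $x_M(y)=\omega(y\mid M)(1+\xi)$, so that $\mathbb E_\omega[\xi\mid M]=0$. Then
$$2\sum\omega hf\xi=2\sum\omega h(f-h)\xi\le\mathcal E+Cn^2\delta^2\sum\nu'\zeta^2h^2.$$
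By (7), the deletion kernel satisfies (6), from weight $\nu'$ to weight $\nu$, with $\alpha(M)=-Cn^2\delta^2\zeta^2$ and $\alpha'=0$.

**Step 2 (structure of the correlation).** Sum over the set $I$ of agents whose coin tells them to copy their played action. This gives $U_N(y)=\ell(\pi,y)\prod_i\pi_{iy_i}$, where
$$\ell(\pi,y)=\sum_I\mathbb E\Big[\prod_{i\in I}\delta\hat u_i\prod_{i\notin I}(1-\delta\hat u_i)\ \Big|\ \mathbf s_I=y_I\Big].$$
For fixed $y$, this is affine in each $\pi_k$ and lies in $[1-n\delta,\,1+2n\delta]$ throughout $\boldsymbol\Delta$. Moving one token therefore changes it by at most $3n\delta/K$. It follows from (1) that
$$\chi(N,y):=\frac{U_N(y)}{q_N(y)}-1=\frac{\ell(\pi,y)}{\prod_i(1+\delta a_{iy_i})}-1$$
is $O(n\delta)$, and changes by $O(n\delta/K)$ when one token moves and $y$ is fixed.

Let $E_j$ average over $y_j\sim q_j$ with $N$ fixed. Since $U_N$ and $q_N$ have the same one-agent marginals, the Hoeffding expansion of $\chi$ has no terms of degree zero or one. Grouping the other terms by their two smallest indices gives
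$$\chi=\sum_{i<k}\chi_{ik},\qquad\chi_{ik}=(1-E_i)(1-E_k)\prod_{j<k,\ j\ne i}E_j\,\chi.$$
Each $\chi_{ik}$ is a signed sum of four partial averages of $\chi$, and $E_i\chi_{ik}=E_k\chi_{ik}=0$. Moving one token changes $q_N$ by $O(1/K)$ in total variation. Hence $\chi_{ik}$ is also $O(n\delta)$, and also changes by $O(n\delta/K)$ when one token moves.

**Step 3 (bounding the correlation).** Fix $i<k$. Extend $\omega$ to a measure $\tilde\omega$ by drawing an extra $y_i'\sim q_i$, independently of $y$ given $N$. Put $M'=N+(y_i',y_{-i})$ and $D=h(M)-h(M')$. Both $(N,M)$ and $(N,M')$ have marginal $\omega$, so $\sum\tilde\omega D^2\le4\mathcal E$.

Because $E_i\chi_{ik}=0$,
$$\sum\omega fh\chi_{ik}=\sum\tilde\omega\,D\,(f(N)-h(M))\,\chi_{ik}+\sum\tilde\omega\,D\,h(M)\,\chi_{ik}.$$
By Cauchy–Schwarz, the first sum is $O(n\delta\mathcal E)$.

In the second sum, condition on $(M,y_{-k},y_i')$. This fixes $Dh(M)$ and leaves only $y_k$ random. Fix one state $N^\circ$ consistent with the conditioning. Every other such state differs from it by one token of agent $k$.

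The conditional law of $y_k$ is proportional to $\omega(y\mid M)\,q_i(y_i')$. As $y_k$ varies, the factor $q_i(y_i')$ changes by a factor $1+O(\delta/K)$. By (11), the conditional law is within $O(\zeta)$ of $x_{M,k}$ in total variation. By (10) and (2), it is then within $O(\zeta)$ of $q_k$ evaluated at $N^\circ$. Under that law, $\chi_{ik}(N^\circ,\cdot)$ has mean zero. Step 2 now gives
$$\big|\mathbb E_{\tilde\omega}[\chi_{ik}\mid M,y_{-k},y_i']\big|\le Cn\delta\,\zeta(M).$$

Apply Cauchy–Schwarz and sum over pairs:
$$2\Big|\sum\omega fh\chi\Big|\le Cn^3\delta\Big(\mathcal E+\mathcal E^{1/2}\big(\textstyle\sum\nu'\zeta^2h^2\big)^{1/2}\Big).$$
Since $n^3\delta\le c_0$, for small $c_0$ this and (7) yield
$$2\sum\nu Ufh\le\sum\nu f^2+\sum\nu'(1+Cn^6\delta^2\zeta^2)h^2-\tfrac12\mathcal E. \tag{12}$$

It remains to bound $\mathcal E$ from below using (8). For a test function $\theta$, write
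$$A_\theta(N)=\mathbb E_\omega[1-\theta\mid N],\qquad B_\theta(M)=\mathbb E_\omega[\theta^{-1}-1\mid M].$$
Let $\mathrm{err}(M)=n^2\delta^2\zeta(M)^2+m^2/K^2$. We use two test functions for each agent $i$.

**Step 4 (a test function for $G_i$).** Let $j^*$ be the first maximizer of $g_i$ at $N$, and take
$$\theta=1-\frac{\mathbf 1\{y_i=j^*\}}{N_{ij^*}+2}.$$
By (2), $A_\theta=(1+\delta G_i)/K$. Also, $\theta^{-1}-1$ equals $1/M_{ij^*}$ if $y_i=j^*$ and is zero otherwise.

Given $M$ and $y_{-i}$, the task $j^*$ does not depend on $y_i$. The mean of $\theta^{-1}-1$ under $x_M$ is therefore at most $1/K_i\le1/K+4m/K^2$. By (11), for every $N$ below $M$,
$$A_\theta(N)-B_\theta(M)\ge\delta G_i(N)/K-C\,\mathrm{err}(M). \tag{13}$$

**Step 5 (a test function for $z_i$).** Let $w_j=\pi_{ij}a_{ij}$ and $\kappa=1/24$. Take $\theta=e^{-b}$, where
$$b=\kappa\delta\,(w_{y_i}-\langle\pi_i,w\rangle).$$
Then $|b|\le2\kappa\delta\|w\|_2$. Since $\sum_jw_j=0$, equation (2) gives $\mathbb E_\omega[b\mid N]=\kappa\delta^2\|w\|_2^2$. Hence
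$$A_\theta(N)\ge(\kappa-4\kappa^2)\,\delta^2\|w\|_2^2.$$
Let $W$ be the maximum of $\|w\|_2$ over the states below $M$. By (1), $W\le\|w(N)\|_2+4n/K$ for each such state $N$.

To bound the mean of $b$ under $x_M$, fix $y_{-i}$ and write $l=y_i$. Let $\bar a_j$ and $\bar w_j$ be the values of $a_{ij}$ and $w_j$ when $\pi_i$ is replaced by $\bar\pi_i$. By (10), $a_{ij}=\bar a_j+\bar a_l/K$, and so
$$\|w-\bar w\|_\infty\le(\|\bar w\|_\infty+2|\bar a_l|)/K\le3/K.$$
Consequently,
$$\Big|\frac b{\kappa\delta}-\big(\bar w_l-\langle\bar\pi_i,\bar w\rangle\big)\Big|\le\frac{4(\|\bar w\|_\infty+|\bar a_l|)}K.$$
The term $\bar w_l-\langle\bar\pi_i,\bar w\rangle$ has mean zero under $l\sim\bar\pi_i$. By the last two bounds in (10), the mean of $b$ under $l\sim x_{M,i}$ is at most
$$20\kappa\delta m\|\bar w\|_\infty/K\le20\kappa\delta m(W+3/K)/K.$$

Using (11) and $e^b-1\le b+b^2$, we obtain
$$B_\theta(M)\le C\delta(W+3/K)(m/K+n\delta\zeta)+4\kappa^2\delta^2W^2.$$
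Substitute the bound on $W$, and note that $\kappa-12\kappa^2=\kappa/2$. Young's inequality and $\|w\|_2^2\ge z_i^2/m$ give, for every $N$ below $M$,
$$A_\theta(N)-B_\theta(M)\ge c\delta^2z_i(N)^2/m-C\,\mathrm{err}(M). \tag{14}$$

**Step 6 (summation).** Average (8) over the $2n$ test functions and insert the result in (12). The addition kernel then satisfies (6) with
$$\alpha=\frac1{4n}\sum_\theta A_\theta,\qquad\alpha'=-\frac1{4n}\sum_\theta B_\theta-Cn^6\delta^2\zeta^2.$$
Apply Lemma 2 to the chain $N^1,M^1,N^2,\dots,N^T$. By Step 1, (13) and (14), the two halves of round $r$ together contribute at least
$$\frac{\delta G(\pi^r)}{4nK}+\frac{c\delta^2z(\pi^r)^2}{n^2m}-C\Big(n^6\delta^2\zeta(N^r)^2+\frac{m^2}{K^2}\Big).$$
By the choice of $\delta$,
$$n^6\delta^2\zeta^2\le2c_0^2\Big(\frac{\delta^2z^2}{n^2m}+\frac m{K^2}\Big).$$
For small $c_0$, the negative $z^2$ term is absorbed by the positive one. Finally, $0\le\log\nu_0(N)\le nm\log K$, and the term $r=t$ in (5) is $O(1)$. This proves (5). □

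### A.5 Near-critical levels of the potential

**Lemma 3.** *For every game and every $\gamma>0$, the set $\{\Phi(\pi):z(\pi)\le\gamma\}$ is a union of $\lesssim1$ intervals, each of length $\lesssim\gamma\log(e+1/\gamma)$. Single points count as intervals.*

*Proof.* We use two standard facts (van den Dries, 1998, Chapters 3, 6 and 7):

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, each domain splits into a uniformly bounded number of points and open intervals, such that every coordinate is $C^1$ and monotone on each interval.

Fix $(m_1,\dots,m_n)$, for which there are finitely many choices. Treat $\gamma$ and the table $(\Phi(\mathbf s))_{\mathbf s}$ as parameters. Since $a_{ij}=\Phi(j,\pi_{-i})-\Phi(\pi)$, the conditions $\Phi(\pi)=v$ and $z(\pi)\le\gamma$ are semialgebraic in all variables.

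Select a solution $\pi(v)$ whenever one exists, and split its domain as above. The number of pieces depends only on $n$ and $m$. On each open piece, differentiating $\Phi(\pi(v))=v$ gives
$$1=\sum_{i,j}a_{ij}\,\pi_{ij}'(v)\le\sum_{i,j}\min\{1,\gamma/\pi_{ij}(v)\}\,|\pi_{ij}'(v)|.$$
By monotonicity, the piece has length at most $nm\int_0^1\min\{1,\gamma/x\}\,dx\le2nm\,\gamma\log(e+1/\gamma)$. □

**Lemma 4.** *Let $\pi^1,\dots,\pi^T$ be any policies. Let $z(\pi^t)\le d_t\lesssim1$ and $F_t\ge d_t^2$. Suppose that, for some $B,E\ge0$ and all $s\le t$,*
$$\sum_{r=s}^tF_r\lesssim B\big(|\Phi(\pi^t)-\Phi(\pi^s)|+d_s+d_t\big)+E.$$
*Then the following hold for every $\gamma>0$.*

*(a) The rounds with $d_t\le\gamma$ are covered by $\lesssim1$ intervals of time, over which $\sum F_t\lesssim B\gamma\log(e+1/\gamma)+E$.*

*(b) $\sum_{t:\,d_t>\gamma}d_t\lesssim B\log^2(e+1/\gamma)+E/\gamma$.*

*Proof.* (a) For each interval $J$ from Lemma 3, apply the hypothesis between the first and last rounds that have $d_t\le\gamma$ and $\Phi(\pi^t)\in J$.

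(b) Let $\gamma_k=2^k\gamma$ for $k\ge1$. If $\gamma_k/2<d_t\le\gamma_k$, then $d_t\le2F_t/\gamma_k$. By (a), these rounds contribute $\lesssim B\log(e+1/\gamma)+E/\gamma_k$. Sum over the $\lesssim\log(e+1/\gamma)$ relevant values of $k$. □

### A.6 Proof of Theorem 2

Take $p=1/T$. By (4) and Lemma 1, Lemma 4 applies with
$$d_t=2G(\pi^t),\qquad F_t=d_t^2,\qquad B=K,\qquad E=T/K^2+\Lambda.$$
Use part (b) with $\gamma=1/K$. The rounds with $d_t\le\gamma$ contribute at most $T/K$, so
$$\sum_tG(\pi^t)\lesssim T/K+K\log^2K+K\Lambda\lesssim\sqrt T\log T.\qquad\square$$

### A.7 Proof of Theorem 3

**Part (b).** The range of $\Psi$ has length $O(\delta n)$. So (5), with $s=1$, $t=T$ and $p=1/T$, gives
$$\sum_tG(\pi^t)=O\Big(n^2K^2+\frac{nm^2T}{\delta K}+\frac{nK\Lambda}\delta\Big).$$
Substitute the values of $K$ and $\delta$.

**Part (a).** Take $p=1/(3T)$, so that $\Lambda\lesssim\log T$. We intersect the event of Theorem 1 with two further events, each of probability at least $1-p$.

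**Step 1 (regret on intervals).** Fix $i,j$ and follow the quantity $1/(N_{ij}+1)$. The addition multiplies it, in conditional expectation, by $1-(1+\delta a_{ij})/K$. The deletion multiplies it by at most $1+1/K_i$. Hence
$$\frac1{N^t_{ij}+1}\exp\sum_{r=s}^{t-1}\Big(\frac{\delta a_{ij}(\pi^r)}K-\frac{4m}{K^2}\Big)$$
is a supermartingale in $t\ge s$. Its first factor lies in $[1/K,1]$. By Markov's inequality and a union bound, for all $i,j$ and all intervals $I$ of rounds,
$$\sum_{r\in I}a_{ij}(\pi^r)\lesssim K\Lambda+|I|/K. \tag{15}$$

**Step 2 (movement on intervals).** Let $Z_I=\sum_{r\in I}z(\pi^r)$. By (3), Azuma's inequality and a union bound, for every interval $I$ the set $\{\pi^r:r\in I\}$ has $\ell_1$-diameter
$$\rho_I\lesssim\frac{Z_I}K+\frac{|I|}{K^2}+\frac{\sqrt{|I|\Lambda}}K.$$
Let $j$ be a best response of agent $i$ in the first round of $I$. By (1), $G_i(\pi^r)\le a_{ij}(\pi^r)+2\rho_I$ throughout $I$. If $|I|=\lceil K^{4/3}\rceil$, then (15) gives
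$$\sum_{r\in I}G(\pi^r)\lesssim K\Lambda+K^{1/3}Z_I. \tag{16}$$

**Step 3 (splitting time).** By (5) and Lemma 1, Lemma 4 applies with
$$d_t=z(\pi^t),\qquad F_t=G(\pi^t)/K+d_t^2,\qquad B=K,\qquad E=T/K^2+\Lambda.$$
Set $\gamma=K^{-2/3}$. On the intervals supplied by Lemma 4(a), the sum of $G$ is $\lesssim K^{4/3}\log K+KE$.

The remaining rounds form $\lesssim1$ intervals on which $z>\gamma$. Cut these into blocks of length $\lceil K^{4/3}\rceil$. The incomplete blocks contribute $\lesssim K^{4/3}$ in total. A complete block has $Z_I\ge K^{2/3}$, so by (16) it contributes $\lesssim\Lambda K^{1/3}Z_I$. By Lemma 4(b), these $Z_I$ sum to $\lesssim K\log^2K+EK^{2/3}$. Altogether,
$$\sum_tG(\pi^t)\lesssim\Lambda\big(K^{4/3}\log^2K+T/K+K\Lambda\big)\lesssim T^{4/7}\log^3T.\qquad\square$$

### A.8 Proof of Theorem 4

**Part (a).** Let $L\ge1$, depending only on $n$ and $m$, be a smoothness constant for $\Phi$ on $\boldsymbol\Delta$. Define
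$$V(\pi)=\max_{\sigma\in\boldsymbol\Delta}\{\Phi(\sigma)-L\|\sigma-\pi\|_2^2\}.$$
Let $\sigma^t$ be the maximizer at $\pi^t$, and put $\rho_t=\|\sigma^t-\pi^t\|_2$. First-order optimality gives $G(\sigma^t)\lesssim\rho_t$, so $G(\pi^t)\lesssim\rho_t$ by (1). Also $|V(\pi^t)-\Phi(\pi^t)|\lesssim\rho_t$.

Since $\Phi(\sigma^t)-\Phi(\pi^t)\ge L\rho_t^2$, smoothness gives $\langle g(\pi^t),\sigma^t-\pi^t\rangle\ge L\rho_t^2/2$. Use $\sigma^t$ as a candidate in $V(\pi^{t+1})$. Projection is nonexpansive, so
$$V(\pi^{t+1})\ge V(\pi^t)+2L\eta\,(L\rho_t^2/2+\xi_t)-Lnm\eta^2,$$
where $\xi_t=\langle\hat g^t-g(\pi^t),\sigma^t-\pi^t\rangle$.

The $\xi_t$ are martingale differences with $|\xi_t|\le\sqrt{nm}\,\rho_t$. Apply Hoeffding's lemma with parameter $L/(2nm)$ and a union bound. With probability at least $1-1/T$, on every interval of rounds,
$$-\sum\xi_r\le\frac L4\sum\rho_r^2+\frac{6nm}L\log T.$$
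Telescoping shows that Lemma 4 applies with $d_t\ge2G(\pi^t)$ a fixed multiple of $\rho_t$, and with $F_t=d_t^2$, $B=1/\eta$ and $E=\eta T+\log T$. Taking $\gamma=\sqrt\eta$ gives
$$\sum_tG(\pi^t)\lesssim T\sqrt\eta+\eta^{-1}\log^2T\lesssim T^{2/3}\log^2T.$$

**Part (b).** Agent $i\in\{1,2\}$ chooses between a shared task $A$ and a private task $B_i$. The values are
$$v_A(C)=\tfrac14|C|+\tfrac14\mathbf 1\{C\ne\emptyset\},\qquad v_{B_1}(\{1\})=\tfrac12-\tfrac\alpha4,\qquad v^t_{B_2}(\{2\})=\tfrac14(1-\xi_t).$$
Here the $\xi_t\in\{-1,1\}$ are independent with mean $-\beta$. The other values are noiseless, and empty coalitions have value zero.

Let $x_t=\pi_1^t(B_1)$ and $y_t=\pi_2^t(A)$, starting from $x_1=y_1=0$. Let $X_t$ and $Y_t$ indicate that these two actions are played. With $h=\eta/8$, the dynamics are
$$x_{t+1}=\mathrm{clip}_{[0,1]}\big(x_t+h(Y_t-\alpha)\big),\qquad y_{t+1}=\mathrm{clip}_{[0,1]}\big(y_t+h(X_t+\xi_t)\big).$$
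The gaps satisfy $G_1\ge(1-x_t)(y_t-\alpha)/4$ and $G_2\ge y_t(\beta-x_t)/4$.

*Case 1: $h\le T^{-2/3}$.* Take $\alpha=-1$ and $\beta=0$. For the first $\lfloor T^{2/3}/4\rfloor$ rounds we have $x_t\le1/2$, and hence $G_1\ge1/8$.

*Case 2: $h\ge T^{-1/3}$.* Take $\alpha=1$ and $\beta=1/2$. Then $x_t=0$ always. For each $t\ge2$, with probability at least $1/4$ we have $y_t\ge T^{-1/3}$. So $\mathbb E\mathcal R^T\ge cT^{2/3}$.

*Case 3: $T^{-2/3}<h<T^{-1/3}$.* Put $L=\log T$, and take
$$\beta=L\sqrt h,\qquad\alpha=10h/\beta.$$
Write $k_t=y_t/h$ and $D_t=X_t+\xi_t$. Let $\tau$ be the first round with $x_t>\beta/2$. Before $\tau$, the conditional mean of $D_t$ is at most $-\beta/2$. We claim that, with probability at least $1-1/T$, the following three estimates hold for all $s<t\le\min\{\tau,T\}$. All sums run over $s\le r<t$.

First, Azuma's inequality gives
$$\sum D_r\le-\beta(t-s)/2+C\sqrt{(t-s)L}\le H:=CL/\beta.$$
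Since $k_{r+1}\le(k_r+D_r)^+$, it follows that $k_t\le H$.

Second, $k_{r+1}^2\le k_r^2+2k_rD_r+4$. Sum this inequality, and apply Azuma's inequality to its martingale part with the coefficient $k_r$ truncated at $H$:
$$\beta\sum k_r\le H^2+4(t-s)+CH\sqrt{(t-s)L}\le5(t-s)+CH^2L.$$

Third, the conditional mean of $e^{Y_r-2y_r}$ is at most one. Hence $\sum Y_r\le2\sum y_r+CL$.

A union bound over $(s,t)$ establishes the claim. The last two estimates give
$$x_t\le h\max_{s\le t}\sum(Y_r-\alpha)\le Ch^2L^3/\beta^3+ChL=C\sqrt h+ChL<\beta/2$$
for large $T$. So on this event $\tau>T$. Moreover $h(H+2)<1$, so $y_t$ is never clipped from above.

Let $W=\lceil\beta^{-2}\rceil\le T/2$. On the same event, $k_t\ge\sum_{r=t-W}^{t-1}\xi_r$ for all $W<t\le T$. In this case $\beta\to0$ uniformly as $T\to\infty$. By the Berry–Esseen theorem, the last sum exceeds $20/\beta$ with probability at least an absolute constant $c>0$.

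When both events occur, $y_t\ge2\alpha$ and $G_1\ge\alpha/8$. Therefore, for large $T$,
$$\mathbb E\mathcal R^T\ge\frac T2\Big(c-\frac1T\Big)\frac\alpha8\ge\frac{c'\,T\sqrt h}{\log T}\ge\frac{c'\,T^{2/3}}{\log T},$$
with $c'>0$ absolute. □
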